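# A SHORT PROOF OF MIXED TYPE SYMMETRIC DUALITY FOR MULTIOBJECTIVE VARIATIONAL PROBLEMS WITH SUPPORT FUNCTIONS, UNDER A CORRECTED DEFINITENESS HYPOTHESIS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The strong duality theorem of Husain and Mattoo for mixed type symmetric dual variational problems is proved by one perturbation of the efficient solution, without Fritz John conditions. The original statement assumes that two second variations are definite, but does not say on which class. An example shows that the theorem is false if only functions are tested. It is proved here, for $C^3$ kernels and trajectories without corners, when definiteness holds on the dual of the constraint space, which is where multipliers lie. If the Legendre matrices are nonsingular, testing functions is enough. Either common sign of definiteness is allowed.

**Keywords:** Efficiency, mixed type symmetric duality, variational problems, support functions, second variation.

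**MSC:** 90C29, 90C46, 49N15.

## 1. INTRODUCTION

Symmetric dual programs go back to Dorn [3] and to Dantzig, Eisenberg and Cottle [2]. Mond and Weir [10] introduced a second pair, suited to pseudoconvex-pseudoconcave kernels, and Mond and Schechter [9] added support functions. The use of Fritz John conditions with a nondegenerate Hessian, now standard in the subject, appears in the work of Craven and Mond [1] on converse duality.

Mond and Hanson [8] carried symmetric duality over to variational problems, and Gulati, Husain and Ahmed [4] treated several objectives. Husain and Mattoo [5] combined the Wolfe and Mond-Weir pairs in the presence of support functions. Their main result is the strong duality theorem [5, Theorem 2]. Its proof, the only one known to us, starts from seventeen Fritz John relations and eliminates the multipliers in turn. Inconsistencies in related finite dimensional theorems were corrected by Z. Husain and Ahmad [6].

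The aim of this note is a shorter proof. We show that the first order changes in the Euler constraint and in all the objectives can be prescribed almost at will. This gives one inequality, from which the conclusions are read off. The ingredients are classical: a definite form bordered by independent vectors is nondegenerate, and a direction satisfying the linearized constraints strictly is feasible, as in Mangasarian and Fromovitz [7]. The order in which the hypotheses are used, definiteness and then independence, is that of [5].

One qualification is necessary. In [5] definiteness is applied to an expression containing a multiplier, and the multiplier is taken to be a function. Multipliers of pointwise constraints can, however, contain point masses. **If definiteness is required only of functions, the theorem is false** (Example 1). We therefore require it on the whole space of multipliers, and then obtain every conclusion of [5, Theorem 2]. The two requirements coincide when the Legendre matrices are nonsingular (Proposition 1), and in the static case.

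## 2. NOTATIONS AND PRELIMINARIES

Let $I=[a,b]$, $D=d/dt$ and $\langle x,y\rangle=\int_I x^Ty\,dt$. Inequalities between vector functions hold componentwise and almost everywhere.

Fix any one of three classes of functions on $I$: continuous, piecewise continuous, or bounded measurable. Call it $Z$, whatever the number of components, and give it the essential supremum norm. The trajectory spaces $X$ and $Y$ consist of the functions into $R^n$ and $R^m$ that vanish at $a$ and $b$, have an absolutely continuous derivative, and have second derivative in $Z$. Thus corners are excluded, as the integrations by parts in [5] presuppose.

For a kernel $k(t,x,\dot x,y,\dot y)$ put
$$E_xk=k_x-Dk_{\dot x},\qquad E_yk=k_y-Dk_{\dot y}.$$
By integration by parts, these are the gradients of $\int_Ik\,dt$ on $X$ and $Y$ with respect to $\langle\cdot,\cdot\rangle$.

**Definition 1. (Support function):** For a nonempty compact convex set $C$, $s(\zeta|C)=\max_{\omega\in C}\zeta^T\omega$.

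**Definition 2. (Pseudoconvexity):** A functional $J$ is pseudoconvex if $\langle\nabla J(u),x-u\rangle\ge0$ implies $J(x)\ge J(u)$. It is pseudoconcave if $-J$ is pseudoconvex.

**Definition 3. (Efficient solution):** A feasible point is efficient if no feasible point is at least as good in every objective and better in one.

## 3. STATEMENT OF THE PROBLEMS

Split the variables into blocks $x=(x^1,x^2)$ and $y=(y^1,y^2)$, and split other vectors accordingly. For $i=1,\dots,p$ let
$$k^i=f^i(t,x^1,\dot x^1,y^1,\dot y^1)+g^i(t,x^2,\dot x^2,y^2,\dot y^2).$$
We take $f^i,g^i$ of class $C^3$, since the hypotheses of [5, Theorem 2] differentiate their second derivatives. Let $C_i=C_i^1\times C_i^2$ and $K_i=K_i^1\times K_i^2$ be nonempty compact convex sets, and put
$$F_i(x,y)=\int_Ik^i\,dt,\qquad S_i(x)=\int_Is(x|C_i)\,dt,\qquad U_i(y)=\int_Is(y|K_i)\,dt.$$
Below, $x,u\in X$ and $y,v\in Y$, the functions $z_i,\omega_i$ are measurable, $\lambda_i>0$ and $\sum_i\lambda_i=1$. Write
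$$r_i=E_yk^i(x,y)-z_i,\quad r=\sum_i\lambda_ir_i,\qquad e_i=E_xk^i(u,v)+\omega_i,\quad e=\sum_i\lambda_ie_i .$$

**(Mix SP):** Minimize $(H_1,\dots,H_p)$, where
$$H_i=F_i(x,y)+S_i(x)-\langle y,z_i\rangle-\langle y^1,r^1\rangle,$$
subject to
$$r\le0,\qquad\langle y^2,r^2\rangle\ge0,\qquad x\ge0,\qquad z_i(t)\in K_i.$$

**(Mix SD):** Maximize $(G_1,\dots,G_p)$, where
$$G_i=F_i(u,v)-U_i(v)+\langle u,\omega_i\rangle-\langle u^1,e^1\rangle,$$
subject to
$$e\ge0,\qquad\langle u^2,e^2\rangle\le0,\qquad v\ge0,\qquad\omega_i(t)\in C_i.$$

This is the pair of [5]. Misprints there in the dual objective and in constraint (13) have been corrected to the form used in the proofs of that paper.

## 4. MIXED TYPE MULTIOBJECTIVE SYMMETRIC DUALITY

Weak duality is needed only for the last assertion of Theorem 2. Its proof is the usual one.

**Theorem 1. (Weak Duality):** Let $(x,y,z,\lambda)$ and $(u,v,\omega,\lambda)$ be feasible for (Mix SP) and (Mix SD). Write the functional
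$$L(\xi,\eta)=\sum_i\lambda_i\big[F_i(\xi,\eta)+\langle\xi,\omega_i\rangle-\langle\eta,z_i\rangle\big]$$
as $L^1+L^2$, where $L^j$ contains the terms of block $j$. Assume that

(H₁): $L^1$ is convex in $\xi$ and concave in $\eta$;

(H₂): $L^2$ is pseudoconvex in $\xi$ and pseudoconcave in $\eta$.

Then $\sum_i\lambda_iG_i\le\sum_i\lambda_iH_i$.

**Proof:** Since $\langle x^1,e^1\rangle\ge0\ge\langle v^1,r^1\rangle$, (H₁) gives
$$L^1(u,v)-\langle u^1,e^1\rangle\le L^1(x,v)\le L^1(x,y)-\langle y^1,r^1\rangle .$$
Since $\langle x^2-u^2,e^2\rangle\ge0\ge\langle v^2-y^2,r^2\rangle$, (H₂) gives $L^2(u,v)\le L^2(x,v)\le L^2(x,y)$. Add the two chains and use $\langle v,z_i\rangle\le U_i(v)$ and $\langle x,\omega_i\rangle\le S_i(x)$. ∎

Now fix a feasible point $(\bar x,\bar y,\bar z,\bar\lambda)$ of (Mix SP), and mark values at this point by a bar. With $k=\sum_i\bar\lambda_ik^i$, the derivative of $r$ with respect to $y$ there is
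$$A\eta=k_{yy}\eta+k_{y\dot y}\dot\eta-D(k_{\dot yy}\eta+k_{\dot y\dot y}\dot\eta).$$
The operator $A:Y\to Z$ is symmetric and block diagonal, with blocks $A^1,A^2$.

Call a bounded linear functional $\phi$ on $Z$ *admissible* if some $h\in Z$ satisfies
$$\phi(A\eta)=\langle h,\eta\rangle\quad\text{for all }\eta\in Y.$$
Such an $h$ is unique, and we put $Q(\phi)=\phi(h)$. Defining $Q^j$ from $A^j$ in the same way, we have $Q(\phi)=Q^1(\phi^1)+Q^2(\phi^2)$. A function $\phi\in Y$, acting through $\langle\phi,\cdot\rangle$, is admissible, and $Q(\phi)=\langle\phi,A\phi\rangle$ is then the ordinary second variation.

**Theorem 2. (Strong Duality):** Let $(\bar x,\bar y,\bar z,\bar\lambda)$ be an efficient solution of (Mix SP), with the $z_i$ ranging over $Z$. Assume that, for one sign $\kappa\in\{1,-1\}$, for $j=1,2$ and for all admissible $\phi^j$,

(C₁): $\kappa Q^j(\phi^j)\ge0$;

(C₂): $Q^j(\phi^j)=0$ implies $\phi^j=0$.

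Assume also that

(C₃): the functions $\bar r_1^2,\dots,\bar r_p^2$ are linearly independent.

Then there are measurable $\bar\omega_i$ such that $(\bar x,\bar y,\bar\omega,\bar\lambda)$ is feasible for (Mix SD) and the two objective vectors are equal. If, in addition, (H₁) and (H₂) hold for the given solution and each dual feasible point with $\lambda=\bar\lambda$, then $(\bar x,\bar y,\bar\omega,\bar\lambda)$ is efficient for (Mix SD) with $\lambda=\bar\lambda$ fixed.

**Proof:** Put $c_i=(\bar r_i^1-\bar r^1,\ \bar r_i^2)$. These functions are independent by (C₃), and $\sum_i\bar\lambda_ic_i=(0,\bar r^2)$.

*Step 1. The map $B:Y\times R^p\to Z\times R^p$ defined by*
$$B(\eta,\delta)=\Big(A\eta+\sum_i\delta_ic_i,\ \langle c_1,\eta\rangle,\dots,\langle c_p,\eta\rangle\Big)$$
*has dense range.*

Let a bounded functional $(\phi,\sigma)$ annihilate the range. Varying $\delta$ gives $\phi(c_i)=0$ for all $i$. Varying $\eta$ shows that $\phi$ is admissible with $h=-\sum_i\sigma_ic_i$. Hence $Q(\phi)=\phi(h)=0$, and $\phi=0$ by (C₁) and (C₂). Then $h=0$, so $\sigma=0$. The Hahn-Banach theorem gives the claim.

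*Step 2. Let $x\in X$ and $z_i,\rho\in Z$ satisfy $x\ge0$, $z_i(t)\in K_i$ and $\rho\le0$. Put*
$$P_i(x)=\langle E_xk^i(\bar x,\bar y),x\rangle+S_i(x),\qquad \Delta_i=P_i(x)-P_i(\bar x)-\langle\bar y,z_i-\bar z_i\rangle .$$
*Then*
$$\Delta:=\sum_i\bar\lambda_i\Delta_i-\langle\bar y,\rho-\bar r\rangle\ge0. \tag{1}$$

Suppose that $\Delta<0$. After subtracting a small constant from $\rho$, we may assume that its components are bounded above by a negative number. For $(\eta,\delta)\in Y\times R^p$ and small $\varepsilon>0$, put $\nu=1+\varepsilon\sum_i\delta_i$ and consider the point
$$\Big(\bar x+\varepsilon(x-\bar x),\ \ \bar y+\varepsilon\eta,\ \ \bar z+\varepsilon(z-\bar z),\ \ (\bar\lambda+\varepsilon\delta)/\nu\Big).$$
It satisfies the constraints on $x$, $z$ and $\lambda$. At this point let $R=(r^1,\nu r^2)$ and $M=\langle y^2,R^2\rangle$. The remaining constraints are $R\le0$ and $M\ge0$.

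The Euler expressions are affine in $(\ddot x,\ddot y)$ with $C^1$ coefficients. Hence $R=\bar r+\varepsilon V+o(\varepsilon)$ uniformly on $I$, where
$$V=A\eta+\sum_i\delta_ic_i+w$$
and $w\in Z$, the contribution of $x$ and $z$, does not depend on $(\eta,\delta)$. The product rule and the convexity of $S_i$ give $H_i\le\bar H_i+\varepsilon\theta_i+o(\varepsilon)$ and $M=\bar M+\varepsilon\mu+o(\varepsilon)$, where
$$\theta_i=\Delta_i+\langle c_i,\eta\rangle-\langle\bar y^1,V^1\rangle,\qquad \mu=\langle\bar r^2,\eta^2\rangle+\langle\bar y^2,V^2\rangle .$$
Since $\sum_i\bar\lambda_ic_i=(0,\bar r^2)$, these rates satisfy
$$\mu=\sum_i\bar\lambda_i(\theta_i-\Delta_i)+\langle\bar y,V\rangle. \tag{2}$$

By Step 1, we can choose $(\eta,\delta)$ so that $V$ is arbitrarily close to $\rho-\bar r$ and every $\theta_i$ is arbitrarily close to $\Delta/2$. By (2), $\mu$ is then close to $-\Delta/2$. So we can arrange that all $\theta_i<0$, that $\mu>0$, and that the components of $\bar r+V$ are bounded above by a negative number. For small $\varepsilon$ we obtain
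$$R=(1-\varepsilon)\bar r+\varepsilon(\bar r+V)+o(\varepsilon)\le0,\qquad M>\bar M\ge0,\qquad H_i<\bar H_i\ \text{ for all } i.$$
This contradicts efficiency and proves (1).

*Step 3. We vary $\rho$, $z$ and $x$ in (1) one at a time, keeping the others at their barred values.*

(a) The functional $\langle\bar y,\rho\rangle$ attains its maximum over the cone $\rho\le0$ at $\bar r$. Hence $\bar y\ge0$ and $\langle\bar y,\bar r\rangle=0$. Both blocks contribute nonpositive terms, so $\langle\bar y^1,\bar r^1\rangle=0$.

(b) Take $z_i=\bar z_i+\psi(\zeta-\bar z_i)$, with $\zeta\in K_i$ and $\psi:I\to[0,1]$ continuous. Then (1) gives $\bar y^T\zeta\le\bar y^T\bar z_i$ almost everywhere. Letting $\zeta$ run through a countable dense subset of $K_i$, we get $\langle\bar y,\bar z_i\rangle=U_i(\bar y)$.

(c) The positively homogeneous functional $P=\sum_i\bar\lambda_iP_i$ attains its minimum over the cone $x\ge0$ at $\bar x$. Hence $P(\bar x)=0$ and $P\ge0$ on that cone. Put $E=E_xk(\bar x,\bar y)$ and take $x=\psi\zeta$, with $\zeta\in R^n_+$ and smooth $\psi\ge0$ vanishing at $a$ and $b$. As in (b), for almost every $t$,
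$$E(t)^T\zeta+\sum_i\bar\lambda_is(\zeta|C_i)\ge0\quad\text{for all }\zeta\in R^n_+ .$$
Thus the compact convex set $E(t)+\sum_i\bar\lambda_iC_i$ cannot be strictly separated from $R^n_+$, and so meets it.

Let $\bar\omega(t)$ be the point of least Euclidean norm in $\prod_iC_i$ for which $\bar e(t)=E(t)+\sum_i\bar\lambda_i\bar\omega_i(t)\ge0$. This choice is measurable. Indeed, it is the limit as $N\to\infty$ of the unique minimizer over $\prod_iC_i$ of $|\omega|^2+N\operatorname{dist}(E(t)+\sum_i\bar\lambda_i\omega_i,R^n_+)^2$, and that minimizer is continuous in $E(t)$. Now
$$0=P(\bar x)=\langle\bar x^1,\bar e^1\rangle+\langle\bar x^2,\bar e^2\rangle+\sum_i\bar\lambda_i\big[S_i(\bar x)-\langle\bar x,\bar\omega_i\rangle\big].$$
Every term on the right is nonnegative, so every term vanishes.

By (a)-(c), the point $(\bar x,\bar y,\bar\omega,\bar\lambda)$ is dual feasible and
$$\bar H_i=F_i(\bar x,\bar y)+S_i(\bar x)-U_i(\bar y)=\bar G_i\qquad(i=1,\dots,p).$$
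A dual feasible point with $\lambda=\bar\lambda$ that dominated it would have $\sum_i\bar\lambda_iG_i>\sum_i\bar\lambda_i\bar H_i$. Under (H₁) and (H₂), Theorem 1 excludes this. ∎

**Remark 1.** The hypotheses correspond to those of [5] as follows.

- The integrals in (C₁) and (C₂) of [5] are $Q^j(\phi^j)$ for functions $\phi^j$, written as though the matrix $k_{y\dot y}$ were symmetric.
- Only $\kappa=1$ is stated there. Since (H₁) forces $\langle\eta,A^1\eta\rangle\le0$, the last assertion needs $\kappa=-1$ whenever $y^1$ is present. We therefore allow both signs.
- Our (C₃) is the form used to derive equation (47) of [5]. The printed statement has $+\bar\omega_i^2$ in place of $-\bar z_i^2$.

The substitution $(x,y,z,k^i,C_i,K_i)\to(v,u,\omega,-k^i,K_i,C_i)$ turns $r$ into $-e$ and $H_i$ into $-G_i$. It exchanges the two problems, so Theorem 2 also gives the following.

**Theorem 3. (Converse Duality):** Let $(\bar u,\bar v,\bar\omega,\bar\lambda)$ be efficient for (Mix SD), with the $\omega_i$ ranging over $Z$. Assume (C₁) and (C₂) with $A$ replaced by the derivative of $e$ with respect to $u$, and let $\bar e_1^2,\dots,\bar e_p^2$ be linearly independent. Then $(\bar u,\bar v,\bar z,\bar\lambda)$ is feasible for (Mix SP) for some measurable $\bar z$, and the objective vectors are equal. If (H₁) and (H₂) hold for all feasible pairs with $\lambda=\bar\lambda$, this point is efficient for (Mix SP) with $\lambda=\bar\lambda$ fixed.

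## 5. SPECIAL CASES

For regular kernels, only functions need be tested.

**Proposition 1.** Suppose that the Legendre matrix $k_{\dot y\dot y}$ is nonsingular along $(\bar x,\bar y)$ for every $t\in I$. If (C₁) and (C₂) hold for functions in $Y$, then they hold for all admissible functionals.

**Proof:** For $h\in Z$, the linear system $A\eta=h$ can be solved for $\ddot\eta$, with coefficients in $Z$. It therefore has a unique solution with $\eta(a)=0$ and $\dot\eta(a)=\zeta$. By (C₂), $A$ is injective on $Y$, so the affine map $\zeta\mapsto\eta(b)$ of $R^m$ is injective, hence onto. Thus $A(Y)=Z$.

Given an admissible $\phi$ and its $h$, choose $\psi\in Y$ with $A\psi=h$. Then $\phi(A\eta)=\langle A\psi,\eta\rangle=\langle\psi,A\eta\rangle$ for all $\eta\in Y$. Hence $\phi$ is the function $\psi$. ∎

The hypotheses of Theorem 2 can all hold together. Take $p=1$, all sets equal to $\{0\}$, scalar blocks $y=(\alpha,\beta)$, $f=-\frac12\dot\alpha^2$ and $g=-\frac12\dot\beta^2-\beta$. The origin is feasible for both problems with value $0$, so it is efficient by Theorem 1. Proposition 1 applies with $\kappa=-1$, and $\bar r^2=-1\ne0$.

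For degenerate kernels, testing functions is not enough.

**Example 1.** Let $I=[-1,1]$, $q=1-t^2$, $p=1$ and $\kappa=\pm1$, and let all sets be $\{0\}$. Take $x^1$, $y^1$ and $x^2=\xi$ scalar, and $y^2=(\alpha,\beta)$. Define the polynomial kernels
$$f=\frac\kappa2\big[D(qy^1)\big]^2+x^1y^1,\qquad g=\frac\kappa2\Big(\big[D(q\alpha)\big]^2+\beta^2\Big)+\alpha(\xi+\beta^2)-\beta-\xi,$$
where $D(q\alpha)$ stands for $q\dot\alpha-2t\alpha$, and likewise for $y^1$.

*The origin is efficient.* The constraint $r\le0$ reads
$$x^1\le\kappa qD^2(qy^1),\qquad \xi+\beta^2\le\kappa qD^2(q\alpha),\qquad \kappa\beta+2\alpha\beta\le1 .$$
Since $x\ge0$, the functions $\kappa qy^1$ and $\kappa q\alpha$ are convex. They vanish at $\pm1$ together with their derivatives, so they are zero. Then $x^1=\xi=\beta=0$. The origin is thus the only feasible point.

*The hypotheses hold for functions.* We have $\bar r^2=(0,-1)$, which gives (C₃). Also
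$$A=\kappa\operatorname{diag}(A_0,A_0,1),\qquad A_0\eta=-qD^2(q\eta).$$
For every nonzero $C^2$ function $\phi$, with or without boundary conditions,
$$\langle\phi,A_0\phi\rangle=\int_I[D(q\phi)]^2dt>0.$$
Positivity even holds for every nonzero integrable $\phi$ admissible for $A_0$. In that case $\psi=q\phi$ satisfies $-\ddot\psi=h/q$ on $(-1,1)$, so $\dot\psi=O(1+|\log q|)$ and $\psi$ has limits at $\pm1$. These limits are zero because $\psi/q$ is integrable. Hence $\psi\dot\psi\to0$ at $\pm1$, and $\langle\phi,h\rangle=\int_I\dot\psi^2dt>0$.

*The dual has no feasible point.* Its constraint $e^2\ge0$ says that the first component of $v^2$ is at least $1$ on $I$. This component is continuous and vanishes at $\pm1$, which is impossible.

With $\kappa=1$, this refutes [5, Theorem 2] when (C₁) and (C₂) are read for functions only. Here $k_{y\dot y}$ is diagonal, so none of the corrections in Section 3 or Remark 1 affects the example. Theorem 2 above does not apply, because every $A_0\eta$ tends to $0$ at the end points. For continuous $Z$, for instance, the point mass at $t=1$ violates (C₂).

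We do not claim that our form of (C₂) is necessary for duality. Kernels not containing $\dot y$ violate it for the same reason, and Theorem 2 says nothing about them when the end points are fixed.

## 6. MULTIOBJECTIVE NONLINEAR PROGRAMMING

The static pair is obtained by taking $X=R^n$ and $Y=Z=R^m$ with the Euclidean pairing, and deleting the integrals, time derivatives and boundary conditions. Every functional $\phi$ is then a vector, and $Q(\phi)=\phi^Tk_{yy}\phi$. The proofs of Section 4 apply with $C^2$ kernels, and no measurable selection is needed. Strong duality therefore holds at an efficient point whenever $\sum_i\bar\lambda_if^i_{y^1y^1}$ and $\sum_i\bar\lambda_ig^i_{y^2y^2}$ are definite with the same sign and the vectors $g^i_{y^2}-\bar z_i^2$ are linearly independent. As before, efficiency for the dual follows under (H₁) and (H₂).
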